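\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[top=29mm,bottom=29mm,left=30mm,right=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\var}{\operatorname{var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Hurst indices and scaling limits of patterns]{Hurst indices and scaling limits of all patterns in a finite-state stationary process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
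We determine which Hurst indices the patterns (finite words) of a finite-state stationary process can have simultaneously. The only restrictions are those forced by the linear identities between pattern counts. In particular, the infinitely many patterns that neither begin nor end with a fixed base state can be given arbitrary indices in $[0,1]$. Their normalized counts can also be made to converge jointly, in finite-dimensional distributions, to any integrable self-similar family with stationary increments and exponents in $(0,1)$. This is a converse to Lamperti's theorem. In both results the process can be given any strictly positive stationary law on blocks of a fixed length. It can also be made isomorphic to any nonatomic ergodic system whose entropy is less than the conditional entropy of that law.
\end{abstract}

\maketitle

\section{Introduction}

A stationary sequence $(\xi_t)$ has long-range dependence (LRD) when the variance of its partial sums grows faster than linearly. The study of this effect goes back to Hurst \cite{Hurst}; see \cite{Sam} for a survey. The rate of growth is recorded by the Hurst index, which we take in the variance form of \cite{Daley}:
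\begin{equation}\label{hurst}
H=\limsup_{n\to\infty}\frac{\log\big(1+\var(\xi_0+\cdots+\xi_{n-1})\big)}{2\log n}\in[0,1].
\end{equation}
Values above $1/2$ indicate long memory, and values below $1/2$ indicate anti-persistence. Fractional Gaussian noise \cite{MV} and FARIMA processes \cite{Hos} attain every value in $(0,1)$.

Every function of a process has its own Hurst index, and in the classical models these indices are tied together. The index of a function of one coordinate of long-memory fractional Gaussian noise is determined by its Hermite rank \cite{Taqqu}. In a long-range dependent, positive recurrent, irreducible and aperiodic Markov chain, the indicators of all states have one common index \cite{CD}, and so do many other functions of the chain \cite{OA}.

Lee \cite{Lee} showed that the states of a finite-state process need not share an index. In that model the state space is $\{0,1,\ldots,m\}$, and the indicator of a state $k\geq1$ has covariance proportional to $n^{2H_k-2}$ at lag $n\geq 1$. The base state $0$ inherits the largest index. The covariances are positive, so no state has an index \eqref{hurst} below $1/2$; see \cite{UFWL} for this observation in the binary case. Another binary process with long memory, whose sums converge to fractional Brownian motion, was found by Hammond and Sheffield \cite{HS}.

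States are only the shortest patterns of a process. In categorical data such as texts, the memory of words can differ from that of letters \cite{ACD}. One therefore wants to know which systems of indices are possible for all patterns at once. Some restrictions come from linear identities. For example, the counts of $01$ and $10$ in a binary word differ by at most one, so these two patterns have the same index. Pattern counts also obey infinitely many inequalities, and relations with infinitely many terms. For example, almost surely each $1$ in a stationary binary sequence begins exactly one of the patterns $11,101,1001,\ldots$.

In this paper, we prove that only the finite linear identities matter (Theorems \ref{main} and \ref{words}). Call a pattern reduced if it neither begins nor ends with $0$. Then all the reduced patterns can be given arbitrary indices in $[0,1]$ within a single process. We also prove that their normalized counts can converge jointly, in finite-dimensional distributions, to any integrable self-similar family with stationary increments and exponents in $(0,1)$ (Theorem \ref{lamperti}). At the same time we may prescribe a strictly positive stationary law for $r$ consecutive letters. We may also prescribe the isomorphism class of the process, among the nonatomic ergodic systems whose entropy is less than the conditional entropy of that law. For example, a process isomorphic to an irrational rotation can have long memory in every pattern. A process isomorphic to an iid sequence can have index $0$ for every pattern.

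Several earlier results each treat one of these requirements. Krieger \cite{Kri} represented ergodic systems of finite entropy by finite-state processes, and Grillenberger and Krengel \cite{GK} obtained such representations with prescribed block distributions. Burton and Denker \cite{BD} and Voln\'y \cite{Vol} found functions with Gaussian and Brownian limits in every aperiodic system. Other limits were obtained in \cite{TW,KV}, and limits of sums of indicators along subsequences in \cite{DV}. The closest predecessor of Theorem \ref{lamperti} is due to Lacey \cite{Lacey}, who treated one real-valued function and self-similar limits with a suitable spectral representation. Here no representation of the limit is needed, and the functions are the infinitely many reduced pattern indicators of one finite generator. At the other end of the scale, Hal\'asz \cite{Hal} studied slowly growing errors in the ergodic theorem for a single set. Espinoza, Popoli and Stipulanti \cite{EPS} constructed a sequence of exponential complexity that is balanced on every pattern.

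Section 2 gives a process whose pattern counts follow prescribed stationary walks. Section 3 characterizes the possible Hurst indices. Section 4 treats scaling limits and the fractional multinomial distribution, and Section 5 concludes. The longer proofs are collected in Section 6.

Throughout, $S=\{0,1,\ldots,m\}$ with $m\geq1$, and $\sigma$ is the left shift on $S^{\mathbb Z}$. A pattern is a nonempty finite word $w$ over $S$. Its length is $|w|$, and $I_w(x)$ is the indicator of $x_0\cdots x_{|w|-1}=w$. The linear span of all the $I_w$ is denoted by $\cL$. For a stationary $S$-valued process $X$ and $\phi\in\cL$, put
\[
Y_n(\phi)=\sum_{t=0}^{n-1}\phi(\sigma^tX),\qquad \bar Y_n(\phi)=Y_n(\phi)-EY_n(\phi).
\]
The index \eqref{hurst} of the sequence $\phi(\sigma^tX)$ is written $H_X(\phi)$.

\section{Finite-state stationary process with prescribed pattern counts}

The linear identities between pattern counts are described by the subspace
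\[
\cN=\{c+\psi\circ\sigma-\psi:\ c\in\mathbb R,\ \psi\in\cL\}.
\]
If $\phi\in\cN$, then $\bar Y_n(\phi)$ is bounded uniformly in $n$, whatever the process is.

\begin{definition}
A finite or countable family $\phi_1,\phi_2,\ldots\in\cL$ is \emph{free} if it is linearly independent modulo $\cN$. A pattern is \emph{reduced} if its first and last letters are nonzero. We list the reduced patterns as $w_1,w_2,\ldots$ in order of nondecreasing length.
\end{definition}

The next lemma is a form of a result of Hartnick and Talambutsa \cite{HT}.

\begin{lem}\label{basis}
The family $I_{w_1},I_{w_2},\ldots$ is free. Modulo $\cN$, each $I_w$ is a linear combination of the $I_{w_j}$ with $|w_j|\leq|w|$.
\end{lem}

\begin{proof}
With $I_\emptyset=1$, we have $I_{v0}\equiv I_v-\sum_{k\neq0}I_{vk}$ and $I_{0v}\equiv I_v-\sum_{k\neq0}I_{kv}$ modulo $\cN$. The second assertion follows by induction on the length.

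Suppose that $\sum_j\alpha_jI_{w_j}=c+\psi\circ\sigma-\psi$, and let $i$ be the first index with $\alpha_i\neq0$. Evaluation at the zero sequence gives $c=0$. Now sum both sides over all shifts of the sequence $\cdots00\,w_i\,00\cdots$. No $w_j$ with $j>i$ occurs in this sequence, and $w_i$ occurs once. The left side gives $\alpha_i$ and the right side gives $0$, a contradiction.
\end{proof}

The isomorphism class and the local law of our process are specified by the following data, which are fixed from now on.

\medskip
\noindent ASSUMPTION:\\
(a) $T$ is an invertible, ergodic, measure-preserving map of a nonatomic standard probability space $(\Omega,P)$.\\
(b) $\pi$ is a strictly positive probability on $S^r$, for some $r\geq1$, under which the first $r-1$ letters and the last $r-1$ letters have the same law.\\
(c) $\Ent(T)<\Ent(\pi)$. Here $\Ent(T)$ is the Kolmogorov--Sinai entropy, and $\Ent(\pi)$ is the conditional entropy under $\pi$ of the last letter given the others.
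\medskip

A \emph{realization} of $(T,\pi)$ is an $S$-valued process $X_t=f\circ T^t$, $t\in\mathbb Z$, with three properties:
\begin{itemize}
\item it generates the $\sigma$-field of $\Omega$ up to null sets;
\item $(X_0,\ldots,X_{r-1})$ has law $\pi$;
\item every pattern has positive probability.
\end{itemize}

\begin{rem}
(a) A realization is isomorphic to $T$. For any $\pi$ we may take $T$ to be a Bernoulli shift of small positive entropy. Every realization is then mixing and has trivial tail.\\
(b) Condition (c) cannot be weakened. Let $\nu$ be the stationary Markov chain of order $r-1$ with block law $\pi$. Every stationary process with block law $\pi$ has entropy at most $\Ent(\pi)$, with equality only for $\nu$. All Hurst indices of $\nu$ are at most $1/2$.
\end{rem}

By Krieger's theorem \cite{Kri}, a system of finite entropy satisfying (a) is isomorphic to a minimal, uniquely ergodic subshift over a finite alphabet. \emph{We assume from now on that $(\Omega,T)$ is such a subshift.} It has no periodic points, and its topological entropy is $\Ent(T)$. Ergodic averages of continuous functions on it converge uniformly. For a function $g$ on $\Omega$ we write
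\[
\Sigma_ng=\sum_{t=0}^{n-1}g\circ T^t,\qquad \partial g=g\circ T-g .
\]

The main construction of the paper is the following.

\begin{prop}\label{track}
Let $(\phi_i)$ be free, let $g_i$ be continuous functions on $\Omega$ with mean zero, and let $0<a_n\to\infty$. There is a realization of $(T,\pi)$ such that, for every $i$ and every $1\leq q<\infty$,
\[
\|\bar Y_n(\phi_i)-\Sigma_ng_i\|_q=O(a_n)\qquad\text{as }n\to\infty .
\]
The implied constant may depend on $i$ and $q$.
\end{prop}

If the error is measured in probability, continuity is not needed. The counts of the reduced patterns can thus follow any countable family of centered integrable walks on $\Omega$.

\begin{thm}\label{integrable}
Let $(\phi_i)$ be free, let $g_i\in L^1(P)$ have mean zero, and let $0<a_n\to\infty$. There is a realization of $(T,\pi)$ such that, for every $i$,
\[
\big(\bar Y_n(\phi_i)-\Sigma_ng_i\big)/a_n\to0\qquad\text{in probability.}
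\]
\end{thm}

\begin{proof}
By Lemma \ref{cohom}\,\emph{iii}, $g_i=\tilde g_i+\partial u_i$, where $\tilde g_i$ is continuous with mean zero and $u_i$ is measurable. The variables $\Sigma_n\partial u_i=u_i\circ T^n-u_i$ are bounded in probability. Apply Proposition \ref{track} to the $\tilde g_i$ and the sequence $\sqrt{a_n}$.
\end{proof}

\section{Hurst indices of patterns and other properties}

\begin{thm}\label{main}
For a function $\cH:\cL\to[0,1]$, the following are equivalent.\\
i. $\cH=H_X$ for some stationary $S$-valued process $X$.\\
ii. $\cH=0$ on $\cN$, and
\begin{equation}\label{ultra}
\cH(\alpha\phi+\beta\psi)\leq\max\{\cH(\phi),\cH(\psi)\}\qquad\text{for all }\phi,\psi\in\cL,\ \alpha,\beta\in\mathbb R.
\end{equation}
iii. $\cH=H_X$ for some realization $X$ of $(T,\pi)$.

The realization can be chosen so that every upper limit in \eqref{hurst} is a limit, and so that the following holds whenever $0<\cH(\phi)<1$. There is $c_\phi>0$ with $\var Y_n(\phi)\sim c_\phi^2n^{2\cH(\phi)}$, and $\bar Y_{\lfloor nt\rfloor}(\phi)/(c_\phi n^{\cH(\phi)})$ converges in law in $D[0,1]$ to standard fractional Brownian motion with index $\cH(\phi)$.
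\end{thm}

The proof is in Section 6. For indices assigned to patterns only, the theorem takes the following form.

\begin{thm}\label{words}
Let $\cW$ be any set of patterns, and let $H_w\in[0,1]$ for $w\in\cW$. There is a stationary process with $H_X(I_w)=H_w$ for all $w\in\cW$ if and only if
\begin{equation}\label{flat}
I_w\notin\cN+\spn\{I_v:\ v\in\cW,\ H_v<H_w\}\qquad\text{whenever }H_w>0 .
\end{equation}
The process can then be taken to be a realization of $(T,\pi)$. In particular:\\
i. the reduced patterns can be given arbitrary indices in $[0,1]$;\\
ii. a vector $(H_0,\ldots,H_m)\in[0,1]^{m+1}$ is the vector of indices of the states of a stationary process if and only if its maximum is attained at least twice.
\end{thm}

\begin{proof}
Necessity follows from Theorem \ref{main}\,\emph{ii}. For sufficiency, define
\[
\cH(\phi)=\inf\big\{t\in[0,1]:\ \phi\in\cN+\spn\{I_v:v\in\cW,\ H_v\leq t\}\big\},\qquad\inf\emptyset=1 .
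\]
This function vanishes on $\cN$ and satisfies \eqref{ultra}. By \eqref{flat}, $\cH(I_w)=H_w$ for $w\in\cW$, so Theorem \ref{main} applies.

Part \emph{i} follows from Lemma \ref{basis}. By the same lemma, the only relations among $I_0,\ldots,I_m$ modulo $\cN$ are the multiples of $I_0+\cdots+I_m\equiv0$. So \eqref{flat} fails for the states exactly when one index exceeds all the others. This proves \emph{ii}.
\end{proof}

\begin{rem}
(a) Part \emph{ii} explains the role of the base state in \cite{Lee}. If $H_1,\ldots,H_m$ have a unique maximum, then in any model the state $0$ must share it.\\
(b) Relations with infinitely many terms impose no restriction. There is a binary process, isomorphic to a Bernoulli shift, in which the letter $1$ has index $0.9$ and each of $11,101,1001,\ldots$ has index $0.1$. The opposite assignment is also possible.
\end{rem}

The next theorem shows how evenly all patterns can be spread at once.

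\begin{thm}\label{slow}
For every sequence $0<a_n\to\infty$ there is a realization of $(T,\pi)$ with $\var Y_n(I_w)=O(a_n)$ for each pattern $w$. If $T$ is weakly mixing, then $\var Y_n(I_w)$ is unbounded for every realization and every pattern.
\end{thm}

\begin{proof}
For the first assertion, apply Proposition \ref{track} to $\phi_j=I_{w_j}$, $g_j=0$ and $\sqrt{a_n}$, and use Lemma \ref{basis}.

For the second, let $p=EI_w(X)\in(0,1)$. A function whose sums are bounded in $L^2$ is a coboundary, so bounded variance gives $I_w(X)-p=\partial u$ with $u\in L^2$. Then $u$ modulo $1$ defines an eigenfunction of $T$ with frequency $-p\notin\mathbb Z$. This contradicts weak mixing.
\end{proof}

\section{Scaling limits and fractional multinomial distribution}

Let $Z=(Z_i(t))_{i\geq1,\,t\geq0}$ be a finite or countable family of real processes on one probability space. It is \emph{self-similar with exponents $(H_i)$} if $(Z_i(ct))_{i,t}$ and $(c^{H_i}Z_i(t))_{i,t}$ have the same finite-dimensional distributions for each $c>0$. It has \emph{stationary increments} if the finite-dimensional distributions of $(Z_i(s+t)-Z_i(s))_{i,t}$ do not depend on $s\geq0$. Lamperti \cite{Lam} showed that scaling limits of partial sums are self-similar. The next theorem shows that, for integrable limits with exponents in $(0,1)$, pattern counts obey no further restriction.

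\begin{thm}\label{lamperti}
Let $(\phi_i)$ be free. For each $i$, let $b_i(n)>0$ be regularly varying with index $H_i\in(0,1)$, and suppose that $E|Z_i(1)|<\infty$. The following are equivalent.\\
i. For some stationary $S$-valued process,
\begin{equation}\label{fdd}
\big(\bar Y_{\lfloor nt\rfloor}(\phi_i)/b_i(n)\big)_{i,t}\longrightarrow\big(Z_i(t)\big)_{i,t}\qquad\text{in finite-dimensional distributions.}
\end{equation}
ii. $Z$ is self-similar with exponents $(H_i)$ and has stationary increments.\\
iii. Some realization of $(T,\pi)$ satisfies \eqref{fdd}, and also $\|\bar Y_n(\phi_i)\|_q/b_i(n)\to\|Z_i(1)\|_q$ for all $i$ and all $1\leq q<\infty$ with $Z_i(1)\in L^q$.
\end{thm}

\begin{proof}
Assume \emph{i}. The summands are bounded and $b_i(n)\to\infty$, so bounded changes in the number of summands do not affect the limit. Stationarity of $X$ then gives stationary increments. Replacing $n$ by $\lfloor cn\rfloor$ and using $b_i(\lfloor cn\rfloor)/b_i(n)\to c^{H_i}$ gives self-similarity.

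If \emph{ii} holds, apply Proposition \ref{track} to the functions of Lemma \ref{scale}, with $a_n=\log(n+1)$. This gives \emph{iii}, which contains \emph{i}.
\end{proof}

In \cite{Lee}, the law of the vector of state counts is called a fractional multinomial distribution and is proposed as a model of over-dispersion. Theorem \ref{lamperti} describes the range of such count vectors. Fix positive probabilities $p_0,\ldots,p_m$ with sum one, and let $\pi$ be their $r$-fold product. In every realization,
\[
\big(Y_n(I_0),\ldots,Y_n(I_m)\big)
\]
has mean $(np_0,\ldots,np_m)$ for all $n$, and it is exactly multinomial for $n\leq r$. Given $c_k>0$ and $H_k\in(0,1)$, we can arrange that
\[
\var Y_n(I_k)\sim c_kn^{2H_k},\qquad k=1,\ldots,m .
\]
Some states may therefore be over-dispersed while others are under-dispersed. The joint limit of the counts may be Gaussian, or any other square-integrable family as in \emph{ii} with these variances. If the variances are not prescribed, centered stable L\'evy motions with stability index in $(1,2)$ occur as well. The limits for all longer reduced patterns remain free.

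\section{Conclusion}

The Hurst indices of the patterns of a finite-state stationary process are restricted only by the finite linear identities between their counts. The same holds for integrable scaling limits with exponents in $(0,1)$, apart from self-similarity and stationarity of increments. Under the entropy inequality of Section 2, neither a strictly positive law for a fixed number of consecutive letters nor the isomorphism class gives any further information about these quantities.

The construction is an existence proof and does not provide a parametric model. We have not treated limits without a first moment, or limit laws at the indices $0$ and $1$.

\section{Proofs}

We begin with words that can be exchanged so as to adjust finitely many counts independently. We call them \emph{switches}.

\begin{lem}\label{switch}
For each $k\geq1$ there are words $\kappa_k(e)$, $e\in\{-1,0,1\}^k$, of a common length $|\kappa_k|$, each containing $w_1,\ldots,w_k$, with the following properties for $j\leq k$.\\
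i. Wherever $\kappa_k(e)$ stands in a sequence, every occurrence of $w_j$ that meets it lies inside it.\\
ii. The number of occurrences of $w_j$ in $\kappa_k(e)$, minus the number in $\kappa_k(0)$, equals $e_j$.
\end{lem}

\begin{proof}
For $i,j\leq k$, let $A_{ij}$ be the number of occurrences of $w_j$ in $w_i$. This matrix is triangular with unit diagonal, so $c(e)=eA^{-1}$ is an integer row vector. Take an integer $M>\max_{i,e}|c_i(e)|$. Let $\kappa_k(e)$ consist of $M+c_i(e)$ copies of $w_i$ for each $i\leq k$, with at least $|w_k|$ zeros before, between and after the copies. Add zeros at the end to make the lengths equal.

For $j\leq k$, the word $w_j$ has nonzero end letters and length at most $|w_k|$, so it cannot reach across a run of $|w_k|$ zeros. Hence an occurrence that meets $\kappa_k(e)$ lies inside one of the copies. The number of such occurrences is $M\sum_iA_{ij}+e_j$.
\end{proof}

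Let $B\subset\Omega$ be nonempty and clopen. An integer $t$ is a \emph{$B$-time} of $\omega$ if $T^t\omega\in B$. A \emph{$B$-block} is an interval $[t,t')$ between consecutive $B$-times. By minimality, the $B$-blocks have bounded length. If the diameter of $B$ is small enough, then $P(B)$ is as small, and the blocks are as long, as we wish. The sum of a function $g$ over an interval $J$ means $\sum_{t\in J}g(T^t\omega)$.

Parts \emph{i} and \emph{ii} of the next lemma are standard, and part \emph{iii} is due to Kochergin \cite{Koc}.

\begin{lem}\label{cohom}
i. Let $g$ be continuous, and suppose that its sums over $B$-blocks are at most $c$ in absolute value. Then $g=\rho+\partial u$ with $\rho,u$ continuous and $|\rho|\leq c\one_B$. If the same bound holds on all initial segments of blocks, then we can take $|u|\leq2c$.\\
ii. If $g$ is continuous with mean zero, then $g=\rho+\partial u$ with $\rho,u$ continuous and $|\rho|\leq\frac12\one_B$.\\
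iii. If $g\in L^1$ has mean zero, then $g=\tilde g+\partial u$ almost surely, where $\tilde g$ is continuous with mean zero and $u$ is measurable.
\end{lem}

\begin{proof}
\emph{i.} On $B$, let $\rho$ be the sum of $g$ over the block starting at time $0$. Off $B$, let $\rho=0$. Let $u$ be the sum of $g-\rho$ over the negative times of the block that contains $0$.

\emph{ii.} The function $\Sigma_Mg/M$ differs from $g$ by the coboundary of a continuous function, and it tends to $0$ uniformly as $M\to\infty$. Apply \emph{i} to it for a large $M$.

\emph{iii.} Let $0<\epsilon<1$, and let $h\in L^1$ satisfy $\|h^+\|_1<\epsilon^2$. Put
\[
W=\sup_{n\geq0}\sum_{t=1}^n(h\circ T^{-t}-\epsilon).
\]
By the ergodic theorem $W$ is finite, and by the maximal inequality $P(W\neq0)\leq\epsilon$. Since $W\circ T=(W+h-\epsilon)^+$, the function $h'=h-\partial W=\min(h+W,\epsilon)$ lies between $\min(h,\epsilon)$ and $\epsilon$. If $\|h\|_1<\epsilon^2$, we can repeat this for $-h'$. We obtain $u$ with $|h-\partial u|\leq\epsilon$ and $P(u\neq0)\leq2\epsilon$.

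Now write $g=c_0+h_1$ with $c_0$ continuous and $\|h_1\|_1<1/4$. Use the preceding step with $\epsilon=2^{-k}$ to write, successively, $h_k=\partial u_k+c_k+h_{k+1}$. Here $c_k$ is continuous, $|c_k|\leq2^{-k}$, $P(u_k\neq0)\leq2^{1-k}$ and $\|h_{k+1}\|_1<4^{-k-1}$. Take $\tilde g=\sum c_k$ and $u=\sum u_k$; the second sum is almost surely a finite one. Since $\Sigma_n\partial u/n\to0$ in probability, $E\tilde g=Eg=0$.
\end{proof}

\noindent\textit{Proof of Proposition \ref{track}.}
Extend $(\phi_i)$ to a basis modulo $\cN$. This gives a linear map $\Gamma$ from $\cL$ to the continuous functions of mean zero, with $\Gamma=0$ on $\cN$ and $\Gamma\phi_i=g_i$. By Lemma \ref{basis} and linearity, it suffices to prove the estimate for the pairs $I_{w_j}$, $\Gamma I_{w_j}$. So we assume that $\phi_j=I_{w_j}$ for all $j\geq1$.

Let $d$ be the number of reduced patterns of length at most $r$. For $j\leq d$, let $p_j$ be the probability of $w_j$ under the Markov chain $\nu$. Choose positive integers $n_1<n_2<\cdots$ such that $a_n\geq k+1$ for $n>n_k$.

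A process $f\circ T^t$ is called continuous if $f:\Omega\to S$ is continuous. For each $k\geq d$ we construct a continuous process $X^k$, a nonempty clopen set $B_k$, an integer $z_k>|\kappa_k|$, and, if $k>d$, a number $p_k>0$. The words
\[
\eta_k(e)=1\;0^{z_k}\;1\;\kappa_k(e)\;1\;\kappa_k(0)\;1,\qquad e\in\{-1,0,1\}^k,
\]
will be called \emph{headers}, and their common length is $|\eta_k|$. The run $0^{z_k}$ serves as a marker. We call the second switch in a header the \emph{spare} switch. The following conditions will hold.

\medskip
\noindent $(A_k)$ In $X^k$, each $B_k$-block begins with $\eta_k(0)$. The markers of these headers are the only occurrences of $0^{z_k}$.

\smallskip
\noindent $(C_k)$ For each $j\leq k$ there are continuous functions $\rho_{j,k}$ and $u_{j,k}$ such that
\begin{equation}\label{invariant}
p_j+g_j-I_{w_j}(X^k)=\rho_{j,k}+\partial u_{j,k},\qquad|\rho_{j,k}|\leq\one_{B_k}.
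\end{equation}

\medskip
\noindent\emph{Step 1: the first stage.} We use a marker code, as in \cite{Kri,GK}. Fix $h$ with $\Ent(T)<h<\Ent(\pi)$. Let $\mathcal C_L$ be the set of words of length $L$ such that:
\begin{itemize}
\item the word begins with $\eta_d(0)$, and the marker of this header is its only occurrence of $0^{z_d}$;
\item for each $j\leq d$, the number of cyclic occurrences of $w_j$ is within $1/2$ of $Lp_j$.
\end{itemize}
We claim that, for a suitable $z_d$, we have $|\mathcal C_L|\geq e^{hL}$ for all large $L$.

The chain $\nu$ is ergodic, has entropy $\Ent(\pi)$, and gives positive probability to every word. By the ergodic theorem and the Shannon--McMillan theorem, there is $c>0$ with the following property. For each $\epsilon>0$ and all large $L$, at least $e^{(\Ent(\pi)-\epsilon)L}$ words of length $L$ contain $cL$ or more disjoint copies of $1\kappa_d(0)1$ and have cyclic counts within $\epsilon L$ of $Lp_j$ for all $j\leq d$.

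Take $\epsilon$ small, and put $z_d=\lceil1/\epsilon\rceil>|\kappa_d|$. In one of these words, overwrite every $z_d$-th letter with $1$, and then overwrite the beginning with $\eta_d(0)$. For large $L$ this touches at most $2\epsilon L$ letters. The errors in the counts are now at most $(2r+1)\epsilon L$, and at least $(c-2\epsilon)L$ of the copies of $1\kappa_d(0)1$ are untouched. By Lemma \ref{switch}, resetting the switches in at most $(2r+1)\epsilon L+1$ of these copies reduces all the errors to at most $1/2$. No new marker appears, because each switch is shorter than $z_d$ and stands between two letters $1$.

We have reached a word of $\mathcal C_L$ by changing at most $C\epsilon L$ letters, where $C$ does not depend on $\epsilon$. A Hamming ball of radius $C\epsilon L$ contains at most $e^{\theta(\epsilon)L}$ words, where $\theta(\epsilon)\to0$ as $\epsilon\to0$. Thus $|\mathcal C_L|\geq e^{(\Ent(\pi)-\epsilon-\theta(\epsilon))L}$, which proves the claim.

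For large $L$, the subshift $\Omega$ has at most $e^{hL}$ words of length $L$. Fix an injection of these words into $\mathcal C_L$ for each such $L$. Choose $B_d$ with sufficiently long blocks, and define $X^d$ by encoding the word of $\omega$ in each $B_d$-block. Then $(A_d)$ holds. The markers show where the blocks begin, so $X^d$ determines $\omega$.

All blocks begin with the same header, whose length is at least $r$. So, for $j\leq d$, the number of occurrences of $w_j$ that start in a block equals the cyclic count in that block. Apply Lemma \ref{cohom}\,\emph{i} to $p_j-I_{w_j}(X^d)$ with $c=1/2$, and Lemma \ref{cohom}\,\emph{ii} to $g_j$. Adding the results gives $(C_d)$. Put $R_d=0$.

\medskip
\noindent\emph{Step 2: from stage $k$ to stage $k+1$.} Take $z_{k+1}>\max(z_k,|\kappa_{k+1}|)$, and put $D=|\eta_{k+1}|+|w_k|$. Choose $\ell$ so large that every interval of length $\ell-|\eta_{k+1}|$ contains $D$ complete $B_k$-blocks. Put $R_{k+1}=R_k+2\ell$.

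Only now do we choose $B_{k+1}$. We take it so small that its blocks are longer than $4\ell$, the word $X^k_{-\ell}\cdots X^k_{2\ell}$ is constant on it, and
\begin{equation}\label{small}
R_{k+1}P(B_{k+1})\leq\delta_{k+1}:=(2n_{k+1}R_{k+1})^{-(k+1)} .
\end{equation}
We alter $X^k$ twice. The first alteration moves the errors $\rho_{j,k}$ from $B_k$ to $B_{k+1}$. The second installs the new headers.

For the first alteration we round with a carry, as in sigma-delta quantization. Let $j\leq k$, and let $L$ be the maximal length of a $B_{k+1}$-block. Choose a locally constant $\rho'_j$ with $|\rho_j'|\leq\one_{B_k}$ and $|\rho_j'-\rho_{j,k}|\leq1/(2L)$. Define a continuous function $e_j$ by requiring, in each $B_{k+1}$-block $[t,t')$, that
\[
\sum_{i=t}^{s}e_j\circ T^i=\Big\lfloor\frac12+\sum_{i=t}^{s}\rho'_j\circ T^i\Big\rfloor,\qquad t\leq s<t'.
\]
Then $e_j$ takes values in $\{-1,0,1\}$ and vanishes off $B_k$. The sums of $\rho_{j,k}-e_j$ over initial segments of $B_{k+1}$-blocks are at most $1$ in absolute value. By Lemma \ref{cohom}\,\emph{i},
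\begin{equation}\label{carry}
\rho_{j,k}-e_j=\rho_{j,k+1}+\partial v_j,\qquad|\rho_{j,k+1}|\leq\one_{B_{k+1}},\quad|v_j|\leq2 .
\end{equation}

At each $B_k$-time $s$, replace the header $\eta_k(0)$ by $\eta_k(e(T^s\omega))$, where $e=(e_1,\ldots,e_k)$. Call the resulting process $\tilde X$. It has the same occurrences of $0^{z_k}$ as $X^k$. By Lemma \ref{switch}, the function $I_{w_j}(\tilde X)-I_{w_j}(X^k)-e_j$ vanishes at times outside the headers and has sum zero over each header. Its running sum within headers is a continuous function $v_j'$ with
\begin{equation}\label{toggle}
I_{w_j}(\tilde X)-I_{w_j}(X^k)=e_j+\partial v'_j,\qquad|v'_j|\leq2|\eta_k|,\quad P(v_j'\neq0)\leq|\eta_k|P(B_k).
\end{equation}

For the second alteration, let $t$ be a $B_{k+1}$-time. Overwrite $\tilde X$ on $[t,t+|\eta_{k+1}|)$ with $\eta_{k+1}(0)$. For each $j\leq k$, this changes the number of occurrences of $w_j$ by an integer $\Delta_j$ with $|\Delta_j|\leq D$. The interval $[t+|\eta_{k+1}|,t+\ell)$ contains $D$ complete $B_k$-blocks, and each of them has an unused spare switch. Reset the first $D$ of these spare switches as follows: the $j$-th coordinate becomes $-\operatorname{sign}\Delta_j$ in the first $|\Delta_j|$ of them, and stays $0$ in the rest. This cancels all the changes $\Delta_j$.

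Doing this at every $B_{k+1}$-time defines the continuous process $X^{k+1}$. For $j\leq k$, the function $I_{w_j}(X^{k+1})-I_{w_j}(\tilde X)$ vanishes outside the disjoint intervals $[t-\ell,t+\ell)$ and has sum zero over each of them. Taking running sums again, we get a continuous $v_j''$ with
\begin{equation}\label{install}
I_{w_j}(X^{k+1})-I_{w_j}(\tilde X)=\partial v''_j,\qquad|v_j''|\leq2\ell,\quad P(v_j''\neq0)\leq2\ell P(B_{k+1}).
\end{equation}

By \eqref{carry}--\eqref{install}, equation \eqref{invariant} holds at stage $k+1$ for $j\leq k$, with
\begin{equation}\label{update}
u_{j,k+1}=u_{j,k}+v_j-v_j'-v_j''.
\end{equation}
For the new pattern, define $p_{k+1}=EI_{w_{k+1}}(X^{k+1})$. This number is positive, because the new headers contain $w_{k+1}$. Lemma \ref{cohom}\,\emph{ii}, applied to $p_{k+1}+g_{k+1}-I_{w_{k+1}}(X^{k+1})$, gives the remaining case of $(C_{k+1})$.

Headers begin and end with $1$, and all switches stand between two letters $1$. So, apart from the new markers, runs of zeros in $X^{k+1}$ have length at most $\max(z_k,|\kappa_{k+1}|)<z_{k+1}$. This proves $(A_{k+1})$.

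\medskip
\noindent\emph{Step 3: decoding.} With $\ell$ as in Step 2, we show that $X_0^k$ is a function of $X^{k+1}_{-2\ell},\ldots,X^{k+1}_{2\ell}$. By $(A_{k+1})$, these letters show whether there is a $B_{k+1}$-time $t\in[-2\ell,\ell]$, and where it is.

If there is such a time, then $X_0^k$ is determined by $t$, because $X^k_{t-\ell}\cdots X^k_{t+2\ell}$ is a fixed word. If there is none, then $X^{k+1}=\tilde X$ on $[-\ell,\ell]$. Since $\ell\geq|\eta_k|$, the markers $0^{z_k}$ then show whether time $0$ lies in a header of stage $k$, and at which position. If it does, $X_0^k$ is the corresponding letter of $\eta_k(0)$. Otherwise $X^k_0=X_0^{k+1}$.

By induction, $X_0^d$ is a function of $X^k_{-R_k},\ldots,X^k_{R_k}$ for every $k\geq d$.

\medskip
\noindent\emph{Step 4: the limit.} Let $k>d$. We have $2|\eta_k|\leq R_k$ and $\delta_{k+1}\leq\delta_k/2$. By \eqref{small}, $P(X_0^{k+1}\neq X_0^k)\leq(\delta_k+\delta_{k+1})/2$. Hence $X^k$ converges almost surely, coordinatewise, to a process $X_t=f\circ T^t$, and
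\begin{equation}\label{close}
P(X_0\neq X_0^k)\leq2\delta_k .
\end{equation}
Since $R_k\delta_k\to0$, the processes $X$ and $X^k$ agree on $[-R_k,R_k]$ with probability tending to one. By Step 3, $X^d$ is measurable with respect to $X$. By Step 1, $X$ therefore generates the $\sigma$-field.

Take expectations in \eqref{invariant} and let $k\to\infty$. This gives $EI_{w_j}(X)=p_j$ for all $j$. By Lemma \ref{basis}, the block law of $X$ is $\pi$. Every pattern is contained in a reduced one, so every pattern has positive probability. Thus $X$ is a realization.

Finally, fix $j$ and $q$, and let $k>\max(d,j,q)$. Then $\delta_k^{1/q}\leq1/(2n_kR_k)$, and likewise for $k+1$. By \eqref{small}, the functions $v'_j$ and $v''_j$ in \eqref{update} have $L^q$-norm at most $1$. Hence $\|u_{j,k}\|_q\leq4k+O(1)$, where the constant depends only on $j$ and $q$. By \eqref{small} and \eqref{close},
\[
\|\rho_{j,k}\|_q\leq1/n_k,\qquad\|I_{w_j}(X)-I_{w_j}(X^k)\|_q\leq|w_j|/n_k .
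\]
For $n_{k-1}<n\leq n_k$, summing \eqref{invariant} over $n$ consecutive times now gives
\[
\|\bar Y_n(I_{w_j})-\Sigma_ng_j\|_q\leq2\|u_{j,k}\|_q+1+|w_j|\leq8k+O(1)\leq 8a_n+O(1).
\]
\qed

\bigskip
It remains to construct continuous functions with the required sums. We use the following standard consequence of Rokhlin's lemma.

\begin{lem}\label{copy}
Let $\zeta^0,\zeta^1,\ldots$ be stationary processes indexed by $t\geq0$, each with a finite state space. They need not be ergodic. Let $M_k\in\mathbb N$ and $\epsilon_k>0$. There are continuous functions $F_k$ on $\Omega$, with values in the state space of $\zeta^k$, with the following property. For each $k$, the joint law of
\[
U_k=(F_l\circ T^t)_{l<k,\ 0\leq t<M_k}\quad\text{and}\quad(F_k\circ T^t)_{0\leq t<M_k}
\]
is within $\epsilon_k$, in total variation, of the product of the laws of $U_k$ and $(\zeta^k_t)_{0\leq t<M_k}$.
\end{lem}

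\begin{proof}
Suppose that $F_l$ has been chosen for $l<k$. Take a Rokhlin tower of height $M$, much larger than $M_k$, that covers all but a small part of $\Omega$. Partition its base according to the values of $(F_l\circ T^t)_{l<k,\ t<M}$. Divide each piece in the proportions given by the law of $(\zeta^k_0,\ldots,\zeta^k_{M-1})$. Define $F_k$ by writing the corresponding word up each column, and arbitrarily off the tower.

By stationarity, on each of the lowest $M-M_k$ levels the two vectors are conditionally independent, and the second has the required law. These levels cover all but an arbitrarily small part of $\Omega$. Finally, clopen sets are dense in the measure algebra, so $F_k$ can be made continuous by a change on a set of arbitrarily small probability.
\end{proof}

The next proof adds up coboundaries built from such arrays, an idea used in \cite{Vol,KV}. A general self-similar process does not split into independent scales. We therefore join independent copies of it at random scales, so that a given scale is unlikely to be near a junction.

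\begin{lem}\label{scale}
Let $b_i$ and $Z$ be as in Theorem \ref{lamperti}, and assume part ii of that theorem. There are continuous functions $g_i$ with mean zero such that
\[
\big(\Sigma_{\lfloor nt\rfloor}g_i/b_i(n)\big)_{i,t}\longrightarrow\big(Z_i(t)\big)_{i,t}\qquad\text{in finite-dimensional distributions.}
\]
Moreover, $\|\Sigma_ng_i\|_q/b_i(n)\to\|Z_i(1)\|_q$ whenever $1\leq q<\infty$ and $Z_i(1)\in L^q$.
\end{lem}

\begin{proof}
Self-similarity gives $Z_i(0)=0$. For integers $j,s\geq0$, put
\[
\xi_{i,j}(s)=2^{-jH_i}\big(Z_i(s+2^j)-Z_i(s)\big).
\]
These sequences are jointly stationary in $s$, and $\xi_{i,j}(s)$ has the law of $Z_i(1)$. For $i\leq j$, let $\xi'_{i,j}$ be $\xi_{i,j}$ rounded toward zero into the set $j^{-1}\mathbb Z\cap[-j,j]$. For $i>j$, let $\xi'_{i,j}=0$. Then $\|\xi'_{i,j}(0)-\xi_{i,j}(0)\|_1\to0$ as $j\to\infty$. The process $\xi'_j=(\xi'_{i,j})_i$ has a finite state space, and we call it \emph{level $j$}.

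\smallskip
\emph{Joining the copies.} For $k\geq0$, let $\tau_k$ be uniform on the integers in $[k^2,(k+1)^2)$. Let $\zeta^k$ consist of $\tau_k$, held constant in time, together with an independent copy of $(\xi'_j)_{j<(k+2)^2}$. Take the processes $\zeta^k$ to be independent. For $k^2\leq j<(k+1)^2$, define $\xi''_j$ to be level $j$ of $\zeta^k$ if $j\geq\tau_k$, and level $j$ of $\zeta^{k-1}$ otherwise.

Conditioning on the $\tau_k$ shows that $\xi_j''$ has the law of $\xi'_j$. Fix $J$. The probability that some $\tau_k$ lies in $[j_0-J,j_0+J]$ tends to zero as $j_0\to\infty$. When none does, all the levels in this interval come from one copy, and so have the correct joint law.

Apply Lemma \ref{copy} with $M_k=4^{(k+3)^2}$ and $\epsilon_k=1/M_k$. Define continuous functions $f_{i,j}$ from the $F_k$ by the rule that defined $\xi''_{i,j}$ from the $\zeta^k$. On the times $0\leq s<M_{k-1}$, the joint law of the processes of $F_{k-1},F_k,F_{k+1}$ is within $3\epsilon_{k-1}$ of that of $\zeta^{k-1},\zeta^k,\zeta^{k+1}$. For large $j_0$ there is a $k$ with $[j_0-J,j_0+J]\subset[k^2,(k+2)^2)$. The levels in this interval involve only these three processes, and $4^{j_0}\leq M_{k-1}$. Therefore
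\begin{equation}\label{tv}
d_{TV}\Big((f_{i,j}\circ T^s)_{i,\ |j-j_0|\leq J,\ 0\leq s<4^{j_0}},\ (\xi'_{i,j}(s))_{i,\ |j-j_0|\leq J,\ 0\leq s<4^{j_0}}\Big)\to0
\end{equation}
as $j_0\to\infty$, where $d_{TV}$ is the total variation distance between the laws.

In the same way, the law of the single variable $f_{i,j}$ is within $4^{-j}$ of that of $\xi'_{i,j}(0)$. Also $|f_{i,j}|\leq j$ and $|\xi'_{i,j}|\leq|\xi_{i,j}|$. It follows that
\begin{equation}\label{ui}
\{|f_{i,j}|^q:j\geq0\}\text{ is uniformly integrable whenever }Z_i(1)\in L^q .
\end{equation}

\smallskip
\emph{The functions.} Define
\[
g_i=\frac12\sum_{j\geq0}2^{-j}b_i(2^j)\big(f_{i,j}-f_{i,j}\circ T^{2^j}\big).
\]
Since $H_i<1$, the series converges uniformly. So $g_i$ is continuous and has mean zero.

Fix $i$ and $t$, and put $N=\lfloor nt\rfloor$ and $j_0=\lfloor\log_2n\rfloor$. For a sequence $x$, let
\[
D_jx=2^{-j-1}\sum_{s=0}^{N-1}\big(x(s)-x(s+2^j)\big).
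\]
After cancellation, the absolute values of the coefficients in $D_j$ add up to $\min(N2^{-j},1)$. We regard $f_{i,j}$ as the sequence $f_{i,j}\circ T^s$. Then
\begin{equation}\label{series}
\frac{\Sigma_Ng_i}{b_i(n)}=\sum_{j\geq0}\frac{b_i(2^j)}{b_i(n)}D_jf_{i,j},\qquad
\frac{Z_i(N)}{n^{H_i}}=\sum_{j\geq0}\Big(\frac{2^j}{n}\Big)^{H_i}D_j\xi_{i,j}.
\end{equation}
To check the second identity, put $y_j(s)=2^{-j}(Z_i(s+2^j)-Z_i(s))$. Then $y_{j+1}(s)=\frac12(y_j(s)+y_j(s+2^j))$, and so
\[
2^{jH_i}D_j\xi_{i,j}=\sum_{s=0}^{N-1}\big(y_j(s)-y_{j+1}(s)\big).
\]
Since $\|y_j(s)\|_1\to0$, the series telescopes in $L^1$ to $\sum_{s<N}y_0(s)=Z_i(N)$.

\smallskip
\emph{Convergence.} Put $\beta=\frac12\min(H_i,1-H_i)$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, the absolute values of the coefficients in the $j$-th term of either series in \eqref{series} add up to at most $C2^{-\beta|j-j_0|}$, with $C$ independent of $n$ and $j$. By \eqref{ui} with $q=1$, the terms with $|j-j_0|>J$ thus contribute $O(2^{-\beta J})$ in $L^1$, uniformly in $n$.

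Consider the terms of the second series with $|j-j_0|\leq J$. At a cost $o(1)$ in $L^1$ as $n\to\infty$, we may replace $(2^j/n)^{H_i}$ by $b_i(2^j)/b_i(n)$, and $\xi_{i,j}$ by $\xi'_{i,j}$. For large $n$ only times $s<4^{j_0}$ are involved. By \eqref{tv}, we may then replace $\xi'_{i,j}$ by $f_{i,j}$ at a cost $o(1)$ in total variation.

These replacements can be made jointly for finitely many pairs $(i,t)$. Let $n\to\infty$ and then $J\to\infty$. The variables $n^{-H_i}Z_i(\lfloor nt\rfloor)$ have the joint law of the $Z_i(\lfloor nt\rfloor/n)$, which converge in $L^1$ to the $Z_i(t)$. So the left sides of the first identity in \eqref{series} converge jointly in law to the $Z_i(t)$.

Finally, $\Sigma_ng_i/b_i(n)$ is a linear combination of the $f_{i,j}\circ T^s$ whose coefficients are bounded in $\ell^1$ uniformly in $n$. By \eqref{ui}, each $f_{i,j}$ is a uniformly bounded function plus a function of uniformly small $L^q$-norm. The same is then true of $\Sigma_ng_i/b_i(n)$. Its $q$-th absolute powers are therefore uniformly integrable, and the norms converge.
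\end{proof}

\noindent\textit{Proof of Theorem \ref{main}.}
Clearly \emph{iii} implies \emph{i}. The triangle inequality in $L^2$, and the boundedness of $\bar Y_n(\phi)$ for $\phi\in\cN$, show that \emph{i} implies \emph{ii}. Assume \emph{ii}. Then $\cH(\phi)$ is unchanged when $\phi$ is multiplied by a nonzero number, or when an element of $\cN$ is added to it.

\smallskip
\emph{An adapted basis.} Let $V_i=\spn\{I_{w_1},\ldots,I_{w_i}\}$ and $V_0=\{0\}$. The sets $\{\cH\leq t\}$ are nested subspaces, so $\cH$ takes only finitely many values on $V_i$. Choose $\phi_i$ to minimize $\cH$ on $I_{w_i}+V_{i-1}$, and put $H_i=\cH(\phi_i)$.

For $\psi\in V_{i-1}$, minimality gives $\cH(\phi_i+\psi)\geq H_i$. Then \eqref{ultra} gives $\cH(\psi)\leq\cH(\phi_i+\psi)$, and hence $\cH(\phi_i+\psi)=\max\{H_i,\cH(\psi)\}$. By Lemma \ref{basis} and induction, $(\phi_i)$ is a basis of $\cL$ modulo $\cN$, and
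\begin{equation}\label{adapted}
\cH\Big(\sum_i\alpha_i\phi_i\Big)=\max\{H_i:\alpha_i\neq0\}
\end{equation}
for every nonzero finite linear combination.

\smallskip
\emph{The functions $g_i$.} If $H_i=0$, take $g_i=0$. For the indices $i$ with $0<H_i<1$, take the functions given by Lemma \ref{scale} for $b_i(n)=n^{H_i}$ and independent standard fractional Brownian motions $Z_i$.

For the indices with $H_i=1$, apply Lemma \ref{copy} with $M_k=2^k$ and $\epsilon_k=2^{-k}$, taking each $\zeta^k$ to be a fair random sign that is constant in time. The progressions $K_i=\{k\geq1:k\equiv2^{i-1}\bmod 2^i\}$ are disjoint. Put
\[
g_i=\sum_{k\in K_i}k^{-2}(F_k-EF_k).
\]
Let $g$ be a finite linear combination of these functions in which some $g_i$ has coefficient $\alpha_i\neq0$. For $0\leq t<2^k$, Lemma \ref{copy} shows that the covariance of $F_k$ and $F_l\circ T^t$ is $\one_{\{k=l\}}+O(2^{-k})$, uniformly in $l$ and $t$. Hence, for $k\in K_i$ and $n\leq2^k$,
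\[
\|\Sigma_ng\|_2\geq|E(F_k\Sigma_ng)|\geq n\big(|\alpha_i|k^{-2}-O(2^{-k})\big).
\]
We can choose such a $k$ with $k=\log_2n+O(1)$. So $\|\Sigma_ng\|_2\geq cn/\log^2n$ for some $c>0$ and all large $n$.

\smallskip
\emph{The process.} Apply Proposition \ref{track} to the $\phi_i$ and $g_i$, with $a_n=\log(n+1)$. Let $\phi\notin\cN$, and write $\phi\equiv\sum_i\alpha_i\phi_i$ modulo $\cN$. Then
\[
\Big\|\bar Y_n(\phi)-\sum_i\alpha_i\Sigma_ng_i\Big\|_q=O(\log n)\qquad\text{for every }1\leq q<\infty .
\]
Put $H=\cH(\phi)$. By \eqref{adapted}, $H$ is the largest $H_i$ with $\alpha_i\neq0$.

If $H=0$, then $\var Y_n(\phi)=O(\log^2n)$. If $H=1$, then the terms with $H_i<1$ are negligible compared with $n/\log^2n$, and $\var Y_n(\phi)=n^{2-o(1)}$.

If $0<H<1$, then the finite-dimensional distributions of $n^{-H}\bar Y_{\lfloor nt\rfloor}(\phi)$ converge to those of $\sum_{i:H_i=H}\alpha_iZ_i(t)$. This is $c_\phi$ times a standard fractional Brownian motion, where $c_\phi^2=\sum_{i:H_i=H}\alpha_i^2>0$. Moreover, $\|\bar Y_n(\phi)\|_q=O(n^H)$ for every $q<\infty$. With $q=4$, this gives $\var Y_n(\phi)\sim c_\phi^2n^{2H}$. With $q>1/H$, stationarity and Kolmogorov's criterion give tightness of the linearly interpolated processes in $C[0,1]$. These differ from the step processes by $O(n^{-H})$, so convergence holds in $D[0,1]$.

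In all three cases the upper limit in \eqref{hurst} is a limit and equals $\cH(\phi)$.
\qed

\end{document}
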